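# Stable K-means clusterings can be certified (up to small perturbations of the cost)

Claude

*Autonomous unpublished manuscript*

**Highlights**

- A model-free bound on how far a low-cost clustering can be from a given one.
- For any fixed slack in the cost, the time is polynomial in the sample size, the dimension and the number of clusters.
- Below half the size of the largest cluster, the bound is exact up to that slack.
- Beyond this range it loses a factor whose order is optimal unless P = NP.

**Abstract.** Let $\mathcal C$ be a K-means clustering of a data set. Let $R(\gamma)$ be the largest misclassification distance from $\mathcal C$ to a clustering that costs at most $1+\gamma$ times as much. Spectral and semidefinite methods sometimes bound $R$, but they can fail even when $R$ is small. For every fixed $\epsilon\in(0,1]$ and every $\gamma\in[0,1]$, we compute an upper bound on $R(\gamma)$, valid for all data, in time polynomial in the sample size, the dimension and the number of clusters. If $R(\epsilon)$ is less than half the share of the largest cluster (rounded down to whole points), the bound is at most $R(\gamma+\epsilon)$. In all cases it is at most $O\{1/(\gamma+\epsilon)\}\,R(\gamma+\epsilon)$. It follows that approximation stability can be tested in polynomial time, with a gap in the parameters. For $\gamma=0$ the factor $1/\epsilon$ is optimal unless P = NP. The degree of the polynomial must grow as $\epsilon\to0$ unless FPT = W[1].

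*Keywords:* K-means clustering, Cluster validation, Model free, Approximation stability, Clusterability

## 1. Motivation

A user who has clustered a data set would like to know whether a very different clustering fits equally well. Meilă [19] showed that this can sometimes be ruled out with no assumption on the source of the data. If the K-means cost is near a spectral lower bound, then all clusterings of comparable cost are close together. Semidefinite relaxations give such guarantees more often [18,20].

These methods are *sound*: a guarantee, once issued, is true. When they issue none, the user cannot tell whether the data are ambiguous or the method is too weak. Meilă and Zhang [20] leave open whether all clusterable cases can be given guarantees. Section 9.4 of [19] suggests that there is a "low-confidence" zone, in which the right clustering can be found but not proved right. There is reason for pessimism, because a guarantee is a lower bound on the cost of all distant clusterings, and the optimal cost is NP-hard to approximate within some constant factor [3].

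This paper shows that uniqueness can be proved in polynomial time whenever it holds with a fixed relative margin in the cost. Suppose that every clustering within 2% of the cost of $\mathcal C$ differs from $\mathcal C$ on at most $m$ points, where $m$ is less than half the size of the largest cluster, rounded down. Our algorithm then proves that every clustering within 1% differs on at most $m$ points. It is sound on all inputs, and it needs no eigengap, no lower bound on cluster sizes and no bound on $K$. For larger $m$ we determine the order of the unavoidable loss.

Section 2 gives the definitions and previews the results. Section 3 constructs the bound. Section 4 treats data with no given clustering, and other costs. Section 5 contains the lower bounds. Earlier work is reviewed in Section 6, an example is given in Section 7, and Section 8 concludes. Most proofs are in the Appendix.

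## 2. Definitions and representations

The data are $z_1,\dots,z_n\in\mathbb Q^d$. We assume that $K\ge2$ and that there are more than $K$ distinct points. A *clustering* is a partition of $\{1,\dots,n\}$ into $K$ labeled clusters. The reference clustering $\mathcal C=\{C_1,\dots,C_K\}$ has nonempty clusters, of sizes $n_k$. A competitor $\mathcal C'$, with sizes $n'_k$, may have empty ones. The labels of point $i$ in the two clusterings are $k(i)$ and $k'(i)$.

### 2.1. The misclassification error distance

With $m_{kj}=|C_k\cap C'_j|$, let
$$d(\mathcal C,\mathcal C')=1-\frac1n\max_\pi\sum_k m_{k,\pi(k)},$$
where $\pi$ ranges over the permutations of the labels. This distance satisfies the triangle inequality.

Let $N(u)$ be the total size of the $u$ largest clusters of $\mathcal C$, or of all clusters if $u>K$. Let $H(u)$ be the sum of $\max(1,\lfloor n_k/2\rfloor)$ over the same clusters. Then $H(u)\ge N(u)/3$. Up to rounding, $H(1)/n=p_{\max}/2$, where $p_{\max}=\max_kn_k/n$.

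### 2.2. The K-means cost and the stability radius

Let $\mu_k$ be the mean of $C_k$, and let $\mu'_k$ be the mean of $C'_k$ when it is nonempty. The cost is $\mathcal D(\mathcal C)=\sum_i\|z_i-\mu_{k(i)}\|^2$. We write $D=\mathcal D(\mathcal C)>0$ and $D'=\mathcal D(\mathcal C')$. For arbitrary centers $\nu_k$,
$$\sum_i\|z_i-\nu_{k'(i)}\|^2=D'+\sum_kn'_k\|\mu'_k-\nu_k\|^2.\tag{1}$$

The *stability radius* of $\mathcal C$ at level $\gamma\ge0$ is
$$R(\gamma)=\max\{d(\mathcal C,\mathcal C'):\ \mathcal D(\mathcal C')\le(1+\gamma)D\}.$$
It is the smallest bound that any sound method could report for this set of competitors. Every optimal clustering $\mathcal C^{\rm opt}$ satisfies $d(\mathcal C,\mathcal C^{\rm opt})\le R(0)$.

Finally, put
$$\Delta_k=\min_{l\ne k}\|\mu_k-\mu_l\|,\qquad h_k=n_k\Delta_k^2 .$$
Thus $h_k$ is the price of sending all of $C_k$ to the nearest other center.

### 2.3. Summary of results

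> **Imprecise version of Theorem 1.** *For fixed $\epsilon>0$ and any $\gamma\le1$, a bound $\hat R\ge R(\gamma)$ can be computed in polynomial time. If $R(\epsilon)<H(1)/n$, then $\hat R\le R(\gamma+\epsilon)$. In all cases $\hat R\le O\{1/(\gamma+\epsilon)\}R(\gamma+\epsilon)$.*

The guarantees of [19] never exceed $p_{\max}/2$. So, apart from rounding and the endpoint, the exact case covers their whole range.

> **Imprecise version of Theorem 2.** *For fixed $\alpha\in(0,1]$, one can compute from the data alone, in polynomial time, a ball containing all $(1+\alpha/2)$-optimal clusterings. Its radius is at most $O(1/\alpha)$ times the stability radius of $\mathcal C^{\rm opt}$ at level $\alpha$.*

> **Imprecise version of Theorems 4 and 5.** *Let $\gamma=0$. The factor $1/\epsilon$ cannot be improved unless P = NP. The exponent of the running time must depend on $\epsilon$ unless FPT = W[1].*

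## 3. The stability radius can be bounded almost exactly

The argument has two cases. If many clusters are cheap to dissolve, their centers can be spent elsewhere. Then $R$ is large, and a counting bound is tight enough. Otherwise every low-cost clustering reuses all but a bounded number of the centers of $\mathcal C$, and the competitors can be searched. The numbers $h_k$ show which case holds, so no promise about the data is needed.

### 3.1. When centers can be spared

The open balls $\mathcal B_k$ with centers $\mu_k$ and radii $\Delta_k/2$ are disjoint. Given $\mathcal C'$, call $k$ *lost*, *regular* or *split* according as $\mathcal B_k$ contains the means of zero, one or several clusters of $\mathcal C'$. Put
$$c_i=\|z_i-\mu_{k(i)}\|^2+\|z_i-\mu'_{k'(i)}\|^2,\qquad\text{so that}\quad\sum_ic_i=D+D'.$$

**Lemma 1.** *For any $\mathcal C'$ the following hold.*

*(i) If $\mu'_{k'(i)}\notin\mathcal B_{k(i)}$, then $\Delta_{k(i)}^2\le8c_i$.*

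*(ii) If $\mu'_{k'(i)}\in\mathcal B_l$ with $l\ne k(i)$, then $\Delta_l^2\le8c_i$.*

*(iii) $\sum_{k\text{ lost}}h_k\le8(D+D')$. The number of lost clusters is at least the number of split clusters plus the number of empty clusters of $\mathcal C'$.*

The next lemma turns cheap clusters into distant competitors.

**Lemma 2.** *Suppose that $v\ge1$ of the numbers $h_k$ sum to at most $t$, and let $\sigma=\lceil v/2\rceil$. Then some clustering of cost at most $D+t$ has $\sigma$ empty clusters. Also, some clustering of cost at most $D+t$ is at distance at least $H(\sigma)/n$ from $\mathcal C$.*

Let $u(\gamma)$ be the largest $u\le K$ for which the $u$ smallest $h_k$ sum to at most $8(2+\gamma)D$.

**Lemma 3.** *Let $\gamma\ge0$ and $0<\alpha\le2$. If $\min_kh_k\le\alpha D$, then*
$$R(\gamma)\le\frac{3N\{u(\gamma)\}}n\le\frac{288(2+\gamma)}{\alpha}\,R(\alpha).\tag{2}$$

### 3.2. When centers cannot be spared

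Fix $\epsilon\in(0,1]$ and an integer $L\ge1$. Call cluster $k$ *loose* if $h_k\le\epsilon D/(2L)$. Call $\mathcal C$ *rigid* if it has fewer than $2L$ loose clusters. Set
$$s=\lfloor2500L/\epsilon^2\rfloor,\qquad p=\lceil48/\epsilon\rceil,\qquad q=\lceil128s/\epsilon\rceil.$$

**Lemma 4.** *Let $\mathcal C$ be rigid and $D'\le2D$. After relabeling $\mathcal C'$, there is a set $J$ of at most $s$ labels such that*
$$|C_k\setminus C'_k|\le n_k/3\quad\text{and}\quad|C'_k\setminus C_k|\le n_k/3\qquad\text{for all }k\notin J,\tag{3}$$
*and $\sum_{k\notin J}n'_k\|\mu'_k-\mu_k\|^2\le\epsilon D/2$.*

The remaining centers can be approximated using the old centers and the principal components of the residuals $z_i-\mu_{k(i)}$.

**Lemma 5.** *One can construct a set $\mathcal N$ of at most $K^p(2q+1)^q(1+\ln n)$ points, in polynomial time per point, with the following property. If $D'\le2D$ and $|J|\le s$, then there are $\nu_j\in\mathcal N$ with $\sum_{j\in J}n'_j\|\mu'_j-\nu_j\|^2\le\epsilon D/2$.*

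A *template* consists of a set $J$ of at most $s$ labels and of centers $\nu_1,\dots,\nu_K$, where $\nu_j\in\mathcal N$ for $j\in J$ and $\nu_k=\mu_k$ for $k\notin J$. Suppose that $\mathcal C$ is rigid. By (1) and Lemmas 4 and 5, every $\mathcal C'$ with $D'\le2D$ has a labeling and a template for which (3) holds and
$$\sum_i\|z_i-\nu_{k'(i)}\|^2\le D'+\epsilon D.\tag{4}$$

Call a labeled clustering *admissible* for a template if it satisfies (3) and the left side of (4) is at most $(1+\gamma+\epsilon)D$. There may be exponentially many admissible clusterings, but the farthest one can be found exactly. Below, $I$ is the length of the input and $f$ is a computable function that may change between statements.

**Lemma 6.** *Given a template, one can find an admissible clustering farthest from $\mathcal C$, or determine that none exists, in time $f(s)I^{O(1)}$.*

### 3.3. The certificate

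**Theorem 1.** *Let $\gamma\in[0,1]$ and $\epsilon\in(0,1]$ be rational, and let $L\ge1$ be an integer. Given the data and $\mathcal C$, a deterministic algorithm computes, in time $f(L/\epsilon)K^{O(L/\epsilon^3)}I^{O(1)}$, a number $\hat R$ such that:*

*(i) $R(\gamma)\le\hat R$;*

*(ii) $\hat R\le R(\gamma+\epsilon)$, provided that $R(\epsilon)<H(L)/n$ or $K<2L$;*

*(iii) $\hat R\le864\,R(\gamma+\epsilon)/(\gamma+\epsilon)$ in all cases.*

**Proof.** If $\mathcal C$ is not rigid, return the middle term of (2). Lemma 3 with $\alpha=\gamma+\epsilon$ gives (i) and (iii). In this case $K\ge2L$, and Lemma 2 applied to $2L$ loose clusters gives $R(\epsilon)\ge H(L)/n$. So (ii) is vacuous.

If $\mathcal C$ is rigid, apply Lemma 6 to every template and return the largest distance found. By (4), every clustering of cost at most $(1+\gamma)D$ is admissible for some template after relabeling. This gives (i). By (1), every admissible clustering costs at most $(1+\gamma+\epsilon)D$. This gives (ii) and (iii).

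There are at most $\{(K+1)|\mathcal N|\}^s$ templates, and $(1+\ln n)^s\le s!\,en$. The time bound follows. □

In the rigid case the algorithm also returns a clustering at distance exactly $\hat R$ whose cost is at most $(1+\gamma+\epsilon)D$. A large bound therefore comes with a competitor that explains it.

## 4. Extension to unclustered data and to other costs

Let $\mathcal C^{\rm opt}$ be an optimal clustering with $K$ nonempty clusters, and let $D_K$ be its cost. Define $R^{\rm opt}$ and $H^{\rm opt}$ with $\mathcal C^{\rm opt}$ as the reference. The data are *$(1+\alpha,r)$-approximation stable* if $R^{\rm opt}(\alpha)\le r$. This is the notion of Balcan, Blum and Gupta [4], with $\mathcal C^{\rm opt}$ as the target.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Given the data, $K$ and a rational $\alpha\in(0,1]$, one can compute, in time $f(1/\alpha)K^{O(1/\alpha^4)}I^{O(1)}$, a clustering $\hat{\mathcal C}$ and a number $\hat R$ such that:*

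*(i) every clustering of cost at most $(1+\alpha/2)D_K$ is within distance $\hat R$ of $\hat{\mathcal C}$;*

*(ii) $\hat R\le(c/\alpha)R^{\rm opt}(\alpha)$;*

*(iii) if $R^{\rm opt}(\alpha)<H^{\rm opt}(1)/n$, then $\hat R\le2R^{\rm opt}(\alpha)$ and $\mathcal D(\hat{\mathcal C})\le(1+\alpha/8)D_K$.*

*In the same time one can compute $\min(D_{K-1}/D_K,\,2)$ within additive error $\alpha$.*

Accepting when $\hat R\le cr/\alpha$, and using the triangle inequality, gives a test.

**Corollary 1.** *For fixed $\alpha\in(0,1]$ and any $r\ge0$, a polynomial-time test accepts all $(1+\alpha,r)$-approximation stable data, and accepts only $(1+\alpha/2,\,2cr/\alpha)$-approximation stable data.*

The ratio $D_{K-1}/D_K$ underlies the elbow heuristic and the separation condition of Ostrovsky et al. [21]. By Theorem 2, its truncation has a polynomial-time approximation scheme on all inputs. The cost $D_K$ itself has none unless P = NP [3].

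The method applies to two other costs. In *kernel K-means* the input is a rational positive semidefinite Gram matrix. In *metric K-median* the data lie in a given finite metric space. The cost of a cluster is then the least sum of distances from its members to one point of that space.

**Theorem 3.** *Theorems 1 and 2 hold for kernel K-means. They also hold for metric K-median, with running times $f(L/\epsilon)I^{O(L/\epsilon^2)}$ and $f(1/\alpha)I^{O(1/\alpha^3)}$, respectively.*

## 5. The losses cannot be avoided

Theorem 1 loses a factor in the radius when many clusters can be dissolved. The next result shows that this loss is necessary.

**Theorem 4.** *There is a constant $c_0$ for which the following problem is NP-hard. Given data in $\{0,1\}^d$ and an optimal clustering $\mathcal C$ with clusters of equal size, distinguish between*

*(a) $R(0)\ge2/3$, and*

*(b) $R(\alpha)\le c_0\alpha$ for all $\alpha\ge0$.*

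*The reduction maps yes-instances to (a) and no-instances to (b).*

An algorithm with $R(0)\le\hat R\le R(\epsilon)/(2c_0\epsilon)$ would separate the two cases. So for $\gamma=0$, the factor in Theorem 1(iii) has the optimal order unless P = NP. The same holds for Theorem 2(ii), since in case (a) a ball containing all optimal clusterings has radius at least $1/3$.

Even in the exact case, the exponent must depend on the slack.

**Theorem 5.** *Consider the problem of distinguishing $R(0)>0$ from $R(\epsilon)=0$, given the data, $\mathcal C$ and $\epsilon$. It cannot be solved in time $f(1/\epsilon)I^{O(1)}$ unless FPT = W[1]. Under the Exponential Time Hypothesis, it cannot be solved in time $f(1/\epsilon)I^{o(\epsilon^{-1/10})}$.*

Theorem 1 with $\gamma=0$ and $L=1$ solves this problem. Under that hypothesis, the best exponent therefore lies between two powers of $1/\epsilon$.

## 6. Existing work on guarantees for clustering

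*Certificates.* The question studied here is due to Meilă [19]. The sublevel set method [18,20] bounds $R$ through a convex relaxation. Dual certificates prove exact optimality when the relaxation is tight [13,17]. All of these are sufficient conditions. We know of no earlier polynomial-time bound that is proved to track the true radius on all data and for all $K$.

*Algorithms for stable data.* Balcan et al. [4] find a clustering within distance $O(r/\alpha)$ of the target, under the promise of $(1+\alpha,r)$-stability. Awasthi, Blum and Sheffet [2] give an approximation scheme under the promise that deleting an optimal center is expensive; see also [8]. Their work is the closest to ours in technique. The price of deleting a center, and the fact that only boundedly many clusters can be expensive, both come from [2]. Here these ideas are applied to the given clustering, where their hypotheses can be checked, and to all its low-cost competitors at once.

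The guarantees in [2,4] depend on a promise that the algorithms do not verify. Schalekamp, Yu and van Zuylen [24] showed that exact verification of approximation stability is NP-hard. Ben-David [5] lists efficient testability among the requirements that notions of clusterability were not known to meet. Corollary 1 meets it up to a gap in the parameters.

*Other ingredients.* For fixed $K$, lists of centers that approximate every clustering are known [6], but their size is exponential in $K$. Lemma 5 combines the sampling argument of Inaba, Katoh and Imai [14] with a reduction to principal components in the spirit of [10]. Friggstad, Khodamoradi and Salavatipour [11] give hardness results for the related notion of perturbation resilience. The use of an expander to enforce a global choice, in Theorem 4, goes back to [22].

## 7. An example

Consider the twelve vertices $z=(\pm0.7,\xi)$ of a prism, where $\xi$ runs over a regular hexagon on the unit circle. Repeat each vertex equally often. Let $K=2$ and let $\mathcal C$ consist of the two hexagons, so that $D=n$.

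This clustering is stable. Let a cluster of $\mathcal C'$ contain fractions $p_1,p_2$ of the two hexagons, with average $\bar p\in(0,1)$. Put $\kappa=(p_1-p_2)^2/\{4\bar p(1-\bar p)\}$. Then
$$\kappa\le|p_1-p_2|=1-2d(\mathcal C,\mathcal C').$$
The sum of $\xi$ over a fraction $x$ of one hexagon has norm at most $(n/2)(2/3)\sqrt{x(1-x)}$. This is checked directly for sets of whole vertices, and follows in general by convexity. Hence the between-cluster sum of squares of $\mathcal C'$ is at most $n\{0.49\kappa+(4/9)(1-\kappa)\}$, against $0.49n$ for $\mathcal C$. The one-cluster competitor has between-cluster sum zero. It follows that $R(\alpha)\le11\alpha$ for all $\alpha$.

The bound of [19] does not exist here, because the two leading eigenvalues of the Gram matrix both equal $n/2$. The semidefinite method of [18,20] also fails. The matrix $Y_{ij}=(1+\xi_i^\top\xi_j)/n$ is nonnegative and positive semidefinite, with unit row sums and trace 2, so it is feasible. Its between-cluster value is $0.5n>0.49n$. Its inner product with the projection matrix of $\mathcal C$ is 1, the least possible value, so only the trivial bound results.

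In contrast, the Gram matrix is rational, and our algorithm with $\gamma=0$ returns $\hat R\le11\epsilon$ for every $\epsilon<1/44$.

## 8. Discussion

The results locate the low-confidence zone proposed in [19]. The zone contains no clustering whose radius stays below $H(1)/n$ under a fixed relative increase in cost: such a radius has a polynomial-time proof at any fixed smaller level.

The zone does exist when the excess cost is only known to grow linearly with the distance. In case (b) of Theorem 4 the user holds the unique optimum. Yet unless NP = coNP, no sound and efficiently checkable proof system has short proofs of $R(0)<2/3$ for all such instances.

The results have three limitations. First, the exponents and constants are far too large for practice, and the theorems concern what can be proved in polynomial time. Second, the slack is relative to the total cost. With many noise dimensions or many clusters the relative margin can be small, and a spectral bound may then succeed where our search is infeasible. Third, we do not treat general point weights or the Normalized Cut. The latter differs from a kernel K-means cost by an additive constant, which changes the meaning of a relative slack.

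## Appendix

**Proof of Lemma 1.** We have $\|\mu_{k(i)}-\mu'_{k'(i)}\|^2\le2c_i$. In (i) this distance is at least $\Delta_{k(i)}/2$. In (ii) it is at least $\|\mu_{k(i)}-\mu_l\|-\Delta_l/2\ge\Delta_l/2$. Summing (i) over the points of the lost clusters gives the first part of (iii). For the second part, use $K=\#\text{lost}+\#\text{regular}+\#\text{split}$ and $K-\#\text{empty}\ge\#\text{regular}+2\,\#\text{split}$. □

**Proof of Lemma 2.** Order the pairs of labels by the distance between their centers, breaking ties in a fixed way. Let $\{k,l(k)\}$ be the first pair containing $k$. These pairs form a forest, because the last pair of a cycle is chosen by neither endpoint. Color the forest properly with two colors. Then $\sigma$ of the $v$ given clusters share a color.

Merge each of these clusters $k$ into $l(k)$, which has the other color. By (1), with the old centers kept, the cost rises by at most $t$. Now $\sigma$ labels are free.

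Next take the $\sigma$ largest clusters of $\mathcal C$, and let $\sigma_1$ of them be singletons. From each of the others, move $\lfloor n_k/2\rfloor$ points to a free label of its own. This refines the partition, so the cost does not rise. In the matrix $(m_{kj})$, the largest entry of each such row is $n_k-\lfloor n_k/2\rfloor$. Moreover $\sigma_1$ columns are empty, and a row matched to an empty column falls short of its largest entry by at least 1. So every permutation matches at most $n-H(\sigma)$ points. □

**Proof of Lemma 3.** Write $u=u(\gamma)$. The hypothesis gives $u\ge1$. Let $D'\le(1+\gamma)D$. By Lemma 1(iii), at most $u$ clusters are lost and at most $u$ are split.

Match each regular $k$ to the cluster of $\mathcal C'$ whose mean lies in $\mathcal B_k$. A point left unmatched lies either in a split cluster or in $X=\{i:\mu'_{k'(i)}\notin\mathcal B_{k(i)}\}$. The split clusters hold at most $N(u)$ points. By Lemma 1(i),
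$$\sum_{i\in X}\Delta_{k(i)}^2\le8(2+\gamma)D.$$
A largest set satisfying this inequality is obtained by taking whole clusters in increasing order of $\Delta_k$, followed by part of one more. It contains at most $u$ whole clusters. Hence $|X|\le N(u)+N(1)\le2N(u)$, which proves the first inequality.

Let $M=8(2+\gamma)/\alpha$ and $v=\max(1,\lfloor u/M\rfloor)$, so that $u/(2M)\le v\le u$. The $v$ smallest $h_k$ sum to at most $\alpha D$, by averaging if $u\ge M$ and by hypothesis otherwise. With $\sigma=\lceil v/2\rceil$, Lemma 2 gives
$$N(u)\le(u/\sigma)N(\sigma)\le12M\,H(\sigma)\le12M\,nR(\alpha).\qquad\square$$

**Proof of Lemma 4.** Put $\beta=\epsilon/(2L)$ and $\theta=\epsilon/24$. Since $\sum_ic_i\le3D$, Lemma 1(iii) shows that at most $2L+24/\beta$ clusters are lost. Hence at most $4L+48/\beta$ are not regular. Relabel $\mathcal C'$ so that $\mu'_k\in\mathcal B_k$ for every regular $k$.

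For regular $k$, let $a_k=|C_k\triangle C'_k|$ and $T_k=\sum_{i\in C_k\triangle C'_k}c_i$. Each point occurs in at most two of these sums, so $\sum_kT_k\le6D$. Lemma 1(i) applies to the points of $C_k\setminus C'_k$, and Lemma 1(ii) applies to those of $C'_k\setminus C_k$. Therefore $a_k\Delta_k^2\le8T_k$.

Let $J$ contain the clusters that are loose, those that are not regular, and the regular ones with $T_k>\theta\beta D/8$. Then
$$|J|\le6L+\frac{48}\beta+\frac{48}{\theta\beta}\le\frac{2406L}{\epsilon^2},$$
so $|J|\le s$. For $k\notin J$ we have $a_k/n_k\le8T_k/h_k\le\theta$, which implies (3).

The residuals in each cluster sum to zero. Hence
$$m_{kk}(\mu'_k-\mu_k)=\sum_{i\in C'_k\setminus C_k}(z_i-\mu'_k)-\sum_{i\in C_k\setminus C'_k}(z_i-\mu_k).$$
By the Cauchy–Schwarz inequality, the right side has squared norm at most $a_kT_k$. For $k\notin J$ it follows that
$$n'_k\|\mu'_k-\mu_k\|^2\le\frac{(1+\theta)\theta}{(1-\theta)^2}T_k\le2\theta T_k.$$
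These terms sum to at most $12\theta D=\epsilon D/2$. □

**Proof of Lemma 5.** Let $E$ be the $n\times d$ matrix with rows $z_i-\mu_{k(i)}$, and put $\tau^2=\epsilon D/(32s)$. The matrix $EE^\top$ has trace $D$. So its eigenvalues after the first $q$ are at most $D/q\le\tau^2/4$.

Let $\|x\|\le1$. Projecting $x$ on the first $\min(q,n)$ eigenvectors changes $E^\top x$ by at most $\tau/2$. Rounding the resulting coordinates to multiples of $1/q$ changes it by at most $\sqrt D/(2\sqrt q)\le\tau/4$. Computing the eigenvectors to polynomially many bits adds an error of at most $\tau/4$. We obtain a set $\mathcal G$ of at most $(2q+1)^q$ rational combinations of the residuals, such that every $E^\top x$ with $\|x\|\le1$ is within $\tau$ of $\mathcal G$. Define
$$\mathcal N=\Big\{\frac1p\sum_{a=1}^p\mu_{k_a}+2^{-b}g:\ 1\le k_a\le K,\ g\in\mathcal G,\ b\in\mathbb Z,\ 1\le4^b\le n\Big\}.$$

For an empty $C'_j$ any $\nu_j$ will do. Otherwise write $\mu'_j=\bar\mu_j+\bar e_j$, where $\bar\mu_j$ and $\bar e_j$ are the averages over $C'_j$ of $\mu_{k(i)}$ and of the residuals.

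Let $\tilde\mu_j$ be the average of $\mu_{k(i)}$ over $p$ independent uniform points of $C'_j$. Then
$$\mathbb E\,n'_j\|\tilde\mu_j-\bar\mu_j\|^2=\frac1p\sum_{i\in C'_j}\|\mu_{k(i)}-\bar\mu_j\|^2\le\frac1p\sum_{i\in C'_j}\|\mu_{k(i)}-\mu'_j\|^2\le\frac2p\sum_{i\in C'_j}c_i .$$
For some choice of the points, these errors sum over $J$ to at most $6D/p\le\epsilon D/8$.

Choose $b$ with $4^b\le n'_j<4^{b+1}$. Then $\bar e_j=2^{-b}E^\top x$, where $x=2^b\mathbf 1_{C'_j}/n'_j$ has norm at most 1. So some $g\in\mathcal G$ satisfies $n'_j\|\bar e_j-2^{-b}g\|^2\le4\tau^2$. These errors also sum over $J$ to at most $\epsilon D/8$. Take $\nu_j=\tilde\mu_j+2^{-b}g$ and use $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. □

**Proof of Lemma 6.** We first show that under (3), some best permutation fixes every $k\notin J$. Take any $\pi$. If it moves $k\notin J$, then its entries in row $k$ and column $k$ sum to at most $2n_k/3\le m_{kk}$. Replace all such entries by the diagonal ones, and complete the remaining partial matching inside $J$. The total does not decrease.

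By Egerváry's theorem [25], the best matching inside $J$ has value $\min\sum_{k\in J}(\lambda_k+\lambda'_k)$. The minimum is over integers $\lambda_k,\lambda'_j\in[0,n]$ with $\lambda_k+\lambda'_j\ge m_{kj}$ for all $k,j\in J$.

Let $x_{ij}\ge0$ indicate that point $i$ receives label $j$. Omit this variable when $j=k(i)\notin J$. The largest admissible value of $n\,d(\mathcal C,\mathcal C')$ is then the maximum of
$$y+\sum_{k\in J}(n_k-\lambda_k-\lambda'_k)$$
over integers $x,y,\lambda,\lambda'$ subject to these constraints:

1. $\sum_jx_{ij}\le1$ for each $i$, with equality if $k(i)\in J$.
2. $\sum_{i\in C_k}\sum_jx_{ij}\le\lfloor n_k/3\rfloor$ for $k\notin J$, and these sums add up to $y$.
3. $\sum_ix_{ij}\le\lfloor n_j/3\rfloor$ for $j\notin J$.
4. $\sum_{i\in C_k}x_{ij}\le\lambda_k+\lambda'_j$ for $k,j\in J$.
5. The left side of (4), which is affine in $x$, is at most $(1+\gamma+\epsilon)D$.

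The sets of variables summed in 1 and 2 form a laminar family, and so do those in 3 and 4. The incidence matrix of a union of two laminar families is totally unimodular [25, Ch. 41]. So for fixed integers $y,\lambda,\lambda'$, constraints 1–4 define an integral polytope. The cost in 5 is minimized at one of its vertices.

We may therefore let $x$ be real. What remains is a mixed integer program with at most $2s+1$ integer variables, which Lenstra's algorithm [16] solves in time $f(s)I^{O(1)}$. One more linear program recovers an integral $x$. □

**Proof of Theorem 2.** The algorithm of Jain and Vazirani [15] finds in polynomial time a clustering $\mathcal C_0$ of cost at most $\rho D_K$, where $\rho\ge2$ is an absolute constant. Whenever a computed clustering has empty clusters, we refine it until it has none. Define rigidity with
$$\epsilon=\alpha/(8\rho),\qquad L=\lceil8(1+2\rho)/\alpha\rceil.$$

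*Claim. If a clustering of cost at most $\rho D_K$ is not rigid, then $\mathcal C^{\rm opt}$ has a cluster with $h_k\le\alpha D_K$.*

Indeed, Lemma 2 gives a clustering of cost at most $2\rho D_K$ with $L$ empty clusters. Apply Lemma 1(iii) with $\mathcal C^{\rm opt}$ as the reference. At least $L$ clusters are lost, and their $h_k$ sum to at most $8(1+2\rho)D_K$. This proves the claim.

If $\mathcal C_0$ is not rigid, set $\hat{\mathcal C}=\mathcal C_0$. Otherwise, for each template of $\mathcal C_0$, assign every point to its nearest center, and let $\hat{\mathcal C}$ be the cheapest result. By (4), its cost is at most $(1+\alpha/8)D_K$.

Suppose that $\hat{\mathcal C}$ is rigid. Then it came from the templates. Apply the rigid case of Theorem 1 to it, with $\gamma=\alpha/2$. This gives (i). Since $(1+\alpha/8)(1+5\alpha/8)\le1+\alpha$, the triangle inequality gives $\hat R\le2R^{\rm opt}(\alpha)$. So (ii) and (iii) hold.

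Suppose that $\hat{\mathcal C}$ is not rigid. The claim and Lemma 2 give $R^{\rm opt}(\alpha)\ge H^{\rm opt}(1)/n$, so (iii) is vacuous. Return the middle term of (2) for $\hat{\mathcal C}$ with $\gamma=1$, which gives (i). Let $R$ denote the radius of $\hat{\mathcal C}$. Lemma 3 for $\hat{\mathcal C}$, the triangle inequality, and Lemma 3 for $\mathcal C^{\rm opt}$ give in turn
$$\hat R\le864R(1)\le1728R^{\rm opt}(2\rho-1)\le1728\,\frac{288(1+2\rho)}\alpha R^{\rm opt}(\alpha).$$

It remains to estimate the ratio. If $\mathcal C_0$ is not rigid, the claim gives $1\le D_{K-1}/D_K\le1+\alpha$, and we return 1. Otherwise let $A$ be the least cost obtained from a template of $\mathcal C_0$ with one center removed. Then $A\ge D_{K-1}$. If $D_{K-1}\le2D_K$, then (4) gives $A\le D_{K-1}+\alpha D_K/8$. Hence $\min\{A/\mathcal D(\hat{\mathcal C}),2\}$ has error at most $\alpha/4$. □

**Proof of Theorem 3.** All centers used above are rational combinations of the data, and $EE^\top$ is determined by the Gram matrix. The algorithm of [15] needs only distances. This proves the kernel case.

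For K-median with metric $\delta$, let $\mu_k$ and $\mu'_k$ be optimal centers of their clusters. Replace squared distances by distances in $h_k$, $c_i$ and (4). Lemmas 1–3 follow as before from the triangle inequality, with the same constants. The construction of $J$ in Lemma 4 is also unchanged, and gives $a_k\le\theta n_k$ for $k\notin J$.

For $k\notin J$, put $g(i)=\delta(z_i,\mu_k)-\delta(z_i,\mu'_k)$. Then $|g(i)|\le\delta(\mu_k,\mu'_k)$, and $\sum_{i\in C_k}g(i)\le0$ because $\mu_k$ is optimal. Hence
$$\sum_{i\in C'_k}g(i)\le a_k\,\delta(\mu_k,\mu'_k)\le2\theta\,m_{kk}\,\delta(\mu_k,\mu'_k)\le2\theta\sum_{i\in C_k\cap C'_k}c_i.$$
These terms sum to at most $\epsilon D$. So (4) holds when $\mathcal N$ is the whole metric space, and there are $I^{O(s)}$ templates. Lemma 6 is unchanged, and [15] also gives a constant-factor algorithm for K-median. □

**Proof of Theorem 4.** Petrank [23] showed that there are constants $b_0$ and $\zeta_0>0$ for which the following is NP-hard. Given an instance of three-dimensional matching in which each element lies in at most $b_0$ triples, distinguish whether a perfect matching exists or every matching misses at least a $\zeta_0$ fraction of the elements. Taking disjoint copies, we may assume that the instance is large.

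*Step 1: triangles.* We use the gadget of [12]. Start with one vertex per element. For each triple and each of its elements $e$, add three new vertices $a,a',a''$ and the triangles $\{e,a,a'\}$ and $\{a,a',a''\}$. Join the three vertices $a''$ of the triple in a central triangle. The resulting graph $G_0$ has bounded degree, no other triangles, and no 4-clique. Its number $n_0$ of vertices is divisible by 3.

A packing of disjoint triangles can cover all nine new vertices of a triple in exactly two ways. One covers all three elements of the triple, and the other covers none. So a perfect matching yields a partition of $G_0$ into triangles. Conversely, a packing that misses $x$ vertices yields a matching that misses at most $3x$ elements. Hence in a no-instance every packing misses at least $\zeta n_0$ vertices, for a constant $\zeta\in(0,1)$.

*Step 2: a planted partition.* Take a cubic graph $\Gamma$ on $2n_0/3$ vertices in which every vertex set $W$ has at least $h\min(|W|,|W^c|)$ boundary edges, for an absolute $h>0$. Such graphs can be constructed in polynomial time for all large even orders [1]. Identify the $n_0$ edges of $\Gamma$ with the vertices of $G_0$.

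Form $G$ from $G_0$ by adding a vertex $(v,e)$ for each incident pair of $\Gamma$, together with the triangles
$$A_e=\{e,(u,e),(v,e)\}\ \text{ for }e=uv,\qquad B_v=\{(v,e):e\ni v\}.$$
The neighborhood of $(v,e)$ consists of two disjoint edges. So no other triangle and no 4-clique is created. The graph $G$ has $n=3n_0$ vertices and degrees at most a constant $b$. Let $K=n_0$ and $\mathcal C=\{A_e\}$.

In a yes-instance, the triangles $B_v$ and a triangle partition of $G_0$ form a second triangle partition of $G$. Each of its triangles meets each $A_e$ in at most one vertex. Its distance from $\mathcal C$ is therefore at least $2/3$.

In a no-instance, consider a triangle packing of $G$ that misses $x$ vertices. Let $W=\{v:B_v\text{ is used}\}$. If $e=uv$ with $u\in W$ and $v\notin W$, then $(v,e)$ is missed. Hence $\min(|W|,|W^c|)\le x/h$, and there are two cases.

- If $|W|\le x/h$, each unused $A_e$ either has an endpoint in $W$ or contains a missed vertex. So at most $(1+3/h)x$ of them are unused.
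- If $|W^c|\le x/h$, at most $3x/h$ of the $A_e$ are used. The triangles inside $G_0$ then miss at most $(1+3/h)x$ of its vertices. So $n_0\le(1+3/h)x/\zeta$.

In both cases
$$\#\{e:A_e\text{ is unused}\}\le(1+3/h)x/\zeta.\tag{A.1}$$

*Step 3: data.* Represent each vertex of $G$ by the indicator of its incident edges, padded with private coordinates to exactly $b+1$ ones. A nonempty cluster $S$ spanning $e(S)$ edges costs $b(|S|-1)+\psi(S)$, where
$$\psi(S)=|S|-1-2e(S)/|S|\ge0.$$
Equality holds exactly for cliques. If $\mathcal C'$ has $K'$ nonempty clusters, then
$$D=2bn/3,\qquad D'-D=b(K-K')+\sum_S\psi(S).$$
So $\mathcal C$ is optimal, as is every triangle partition. This proves (a) for yes-instances.

If $S$ is not a clique, then $\psi(S)\ge\max(2/|S|,\,|S|-1-b)\ge|S|/\{2(b+1)^2\}$. Such clusters therefore hold $y\le2(b+1)^2(D'-D)$ points in total. Since $\sum_S(|S|-3)=n-3K'\ge0$ and there is no 4-clique, at most $y$ clusters are cliques of size 1 or 2. The clusters that are triangles thus miss at most $3y$ points.

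In a no-instance, (A.1) now gives $n\,d(\mathcal C,\mathcal C')\le9(1+3/h)y/\zeta$. If $D'-D\le\alpha D$, this is at most $c_0\alpha n$ for a constant $c_0$. This proves (b). □

**Proof of Theorem 5.** We reduce from the problem of finding a clique of size $\ell\ge3$ in a graph $G$. This problem is W[1]-hard [9]. Under the Exponential Time Hypothesis it has no $f(\ell)|G|^{o(\ell)}$ algorithm [7]. Add to $G$ a disjoint *planted* $\ell$-clique, and put
$$P=\ell(\ell+1)/2,\qquad m=\ell(\ell-1),\qquad\eta=1/(4P^3).$$

The data are the origin and one unit vector, called an *item*, for each vertex and each edge. Vertex $u$ is the basis vector $\mathbf e_u$. Edge $uv$ is $t(\mathbf e_u+\mathbf e_v)$ plus a component on private coordinates. Here $t=\eta$ for the edges of $G$, and $t=\eta\{1-1/(2m)\}$ for the planted edges. After scaling by $2m/\eta$, the data can be realized with integer coordinates, using a polynomial number of private coordinates equal to 1.

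Let $K=n-P$. In $\mathcal C$, the origin and the $P$ planted items form one cluster, and all other items are singletons.

For a set $S$ of $j$ items, let $g(S)$ be the sum of the inner products over its unordered pairs. Then $0\le g(S)\le\eta j(j-1)/2$. The cluster $S$ costs $j-1-2g(S)/j$. With the origin added, it costs $j-\{j+2g(S)\}/(j+1)$. In particular $D\le P-P/(P+1)$. If $\mathcal C'$ has $K'$ nonempty clusters and puts $j$ items with the origin, then
$$D'\ge(1-\eta)(n-K')-j/(j+1).$$
If $K'<K$, or if $K'=K$ and $j<P$, this gives $D'-D\ge1/(4P^2)$. In the only remaining case, the origin is joined to a set $S$ of $P$ items and all other items are singletons. Then
$$D'-D=2\{g(S_0)-g(S)\}/(P+1),\tag{A.2}$$
where $S_0$ is the set of planted items.

Suppose that $S$ contains $a$ vertices, and count the vertex–edge incidences within $S$. There are none if $a=0$. There are at most $P-a+\binom a2<m$ if $1\le a<\ell$, and at most $2(P-a)<m$ if $a>\ell$. If $a=\ell$ there are at most $m$, with equality only when $S$ consists of the vertices and edges of an $\ell$-clique.

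Pairs of vertices contribute nothing to $g(S)$, and pairs of edges contribute at most $\eta^2P^2/2\le\eta/4$. Consequently:

- $\eta(m-1/2)\le g(S_0)\le\eta(m-1/4)$;
- $g(S)\ge\eta m$ if $S$ comes from an $\ell$-clique of $G$;
- $g(S)\le\eta(m-3/4)$ for every other $S$.

If $G$ has an $\ell$-clique, (A.2) gives a clustering cheaper than $\mathcal C$, so $R(0)>0$. Otherwise every other partition has
$$D'-D\ge\frac{\eta}{2(P+1)}\ge\frac1{16P^4}>\epsilon D,\qquad\text{where }\epsilon=\frac1{16P^5}=\Theta(\ell^{-10}).$$
So $R(\epsilon)=0$, and both claims follow. □
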